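# EXACT STRONG UNIFORM BOUNDS FOR ESTIMATING A POSITIVE DENSITY WITH BOUNDED $k$-TH DERIVATIVE FROM RANDOMLY CENSORED DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifetimes with density $f$ are censored on the right by independent variables with continuous distribution function $G$. Near a compact interval $I$, let $f>0$ and $|f^{(k)}|\le M$, with $k$ and $M$ known, and let $G$ be Lipschitz and less than 1. Write the weighted uniform error of an estimator $f_n$ as

$$\sup_{x\in I}\frac{|f_n(x)-f(x)|}{[f(x)/(1-G(x))]^{k/(2k+1)}}=C_kM^{1/(2k+1)}\Big(\frac{L_n}{n}\Big)^{k/(2k+1)},$$

where $C_k$ is the Korostelev–Donoho constant. Put

$$\ell_n^*=\log n-\log\log n\quad(k\ge2),\qquad \ell_n^*=\log n-\tfrac14\log\log n\quad(k=1).$$

We construct estimators such that $L_n-\ell_n^*\to-\infty$ a.s. for every such $f$. This is exact: for any estimators and any $t_n\to\infty$, there is a fixed $f$ for which, almost surely, $L_n>\ell_n^*-t_n$ infinitely often. For $k\ge2$ we characterize all sequences that can eventually bound $L_n$ a.s. at every $f$. The criterion is the boundedness of a moving average. The results include the case of complete data.

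## §1. Introduction

We observe $Z_i=\min(X_i,Y_i)$ and $\delta_i=1_{(X_i\le Y_i)}$. All the $X_i$ and $Y_i$ are independent. The $X_i$ have distribution function $F=1-S$ and density $f$, and the $Y_i$ have a continuous distribution function $G$. Complete data ($Y_i=\infty$) are allowed. Let $H$ be the distribution function of $Z_i$, and $\hat F=1-\hat S$ the Kaplan–Meier estimator.

Zheng [1] proved that a difference quotient of $\hat F$ converges to $f$ uniformly and almost surely, at the rate $(\log n/n)^{2/5}$, whenever $f$, $f''$ and $G'$ are bounded and one stays away from the end of the support of $H$. We determine the best statement of this kind. Which bounds can hold for all large $n$, almost surely, at every density of the class, when any estimator may be used?

Fix an integer $k\ge1$, a number $M>0$ and an interval $I=[T_0,T^*]$. Throughout, $G$ is Lipschitz near $I$ and $G(T^*)<1$. Let $\mathcal F$ be the class of densities that are positive on $I$ and have an $M$-Lipschitz derivative of order $k-1$ near $I$. Put

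$$q=2k+1,\qquad v=f/(1-G).$$

Let $\Theta$ be the set of functions on the line whose derivative of order $k-1$ is 1-Lipschitz. Let $\varphi$ minimize the $L^2$ norm $\|\varphi\|$ over $\Theta$ subject to $\varphi(0)=1$. This function is unique, even and compactly supported (Leonov [2]). For $k=1$ it is $(1-|t|)_+$. Define

$$r_n(x,\ell)=C_kM^{1/q}\Big(\frac{\ell\,v(x)}{n}\Big)^{k/q},\qquad C_k=\Big(\frac2{q\|\varphi\|^2}\Big)^{k/q}.$$

For an estimator $f_n$, let $L_n$ be the least $\ell$ such that $|f_n-f|\le r_n(\cdot,\ell)$ on $I$. The known theory of exact minimax constants, recalled in §2, corresponds to $L_n=(1+o(1))\log n$.

Our main result, Theorem 3, is that the almost sure boundary for $L_n$ is the sequence $\ell_n^*$ of the abstract. Any constant can be subtracted from it, but no sequence tending to infinity can.

For $k\ge2$ we treat arbitrary positive sequences $\ell_n$. Put $n_i=\lceil e^{\sqrt i}\rceil$, call $\{n_i\le n<n_{i+1}\}$ the $i$-th block, and set

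$$a(n,\ell)=\Big(\frac{ne^{-\ell}}{\log n}\Big)^{1/q},\qquad a_i=\max_{n_i\le n<n_{i+1}}a(n,\ell_n).$$

Theorem 4 shows that $L_n\le\ell_n$ can be achieved eventually a.s., at every $f\in\mathcal F$, if and only if

$$\limsup_{j\to\infty}\ j^{-1/4}\sum_{j\le i\le j+j^{1/4}}a_i<\infty.\tag{1}$$

Upper functions are usually described by a convergent series or integral, as for the Brownian modulus of continuity [3]. Condition (1) has another form because one density has to serve for all $n$. The sets on which it is least favourable, at successive scales, have finite total length (Lemma 5).

Two further results complete the picture. For bounds in probability at each $f$, the coefficient of $-\log\log n$ is $k+3/2$ (Theorem 5). Against any estimator, some fixed density forces $L_n\ge\log n-O(\log\log n)$ for all large $n$ (Theorem 6).

Below, $c$ and $C$ are positive constants not depending on $n$, and $\asymp$ means equality up to such factors. The standard normal tail is $\bar\Phi$, and

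$$u=u_n=\Big(\frac{2\log n}{q}\Big)^{1/2},\qquad \eta=\eta_n=\Big(\frac{\log n}n\Big)^{1/q},\qquad h_n(x)=\Big(\frac{u^2v(x)}{nM^2\|\varphi\|^2}\Big)^{1/q}.$$

Thus $r_n(x,\ell)=Mh_n(x)^k(\ell/\log n)^{k/q}$ and $e^{-\ell/q}=\eta\,a(n,\ell)$. We use three known results.

**Lemma 1** ([4]; see [1, Lemma 4]). *If $H(T)<1$, then on a suitable probability space*

$$P\Big\{\sup_{x\le T}|\hat F-F-n^{-1/2}SU_n|>Cn^{-5/6}(\log n)^{3/2}\Big\}\le C/n,$$

*where $U_n$ is a centred Gaussian process with independent increments and variance $\int_{-\infty}^xvS^{-2}$.*

**Lemma 2** ([5]). *Let $\Sigma$ be a sum of independent centred variables, each bounded by $\epsilon$, with $\operatorname{Var}\Sigma=1$. Then $P(\Sigma>y)/\bar\Phi(y)\to1$ uniformly as $\epsilon(1+y)^3\to0$, $y\ge0$.*

**Lemma 3** (Rice's bound [6]). *Let $\zeta$ be a stationary centred Gaussian process with variance 1 and $C^1$ paths. If $y$ is nondecreasing and $C^1$ on $[0,T]$, then*

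$$P\{\zeta(t)>y(t)\text{ for some }t\in[0,T]\}\le\bar\Phi(y(0))+\frac{(E\zeta'(0)^2)^{1/2}}{2\pi}\int_0^Te^{-y(t)^2/2}dt.$$

## §2. Strong Uniform Bound for $\hat f_n(x)$

For complete data, Chen Xiru [7] obtained the rate $(\log n/n)^{k/q}$ in probability, uniformly over densities with bounded $k$-th derivative. Under censoring, Diehl and Stute [8] found the exact almost sure size of the random part of a given kernel estimator. Giné and Guillou [9] obtained rates on growing intervals.

The best constant over all estimators was found by Korostelev [10] in regression, by Donoho [11] in white noise, and by Korostelev and Nussbaum [12] for densities. Gaïffas [13] obtained it in regression with a normalization depending on $x$, like the one used here. These minimax results are of first order, and their least favourable functions change with $n$.

Our kernel is the optimal recovery kernel of [11]. Let $[-A,A]$ be the smallest interval supporting $\varphi$, and put $K=\varphi/\int\varphi$ and $\gamma=\int K\varphi$. Part (a) of the next lemma is the duality underlying [11]. The oscillation used in part (b) is the phenomenon discovered by Fuller [14] for $k=2$.

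**Lemma 4.** *Put $\Pi(t)=-\int_t^\infty(y-t)^{k-1}K(y)\,dy/(k-1)!$ and $\Pi(-t)=(-1)^k\Pi(t)$ for $t>0$.*

(a) *For $\theta\in\Theta$ we have $\theta(0)-\int K\theta=\int\Pi\theta^{(k)}$. Moreover $\int|\Pi|=1-\gamma$ and $\gamma=2k/q$.*

(b) *If $k\ge2$, then $\Pi$ has a simple zero $y_0\in(0,A)$.*

*Proof.* (a) A function $\theta\in\Theta$ can be changed outside $[-A,A]$ into a compactly supported member of $\Theta$: continue it by Taylor polynomials of degree $k-1$ and cut off slowly. By convexity, therefore, $\int\varphi(\theta-\varphi)\ge0$ whenever $\theta(0)=1$. Taking $\theta=1$ shows that $\int\varphi>0$. Adding constants gives

$$\theta(0)-\int K\theta\le1-\gamma\qquad(\theta\in\Theta),$$

with equality at $\varphi$.

The left side must then vanish on polynomials of degree less than $k$, and Taylor's formula gives the representation. It follows that $\int|\Pi|=1-\gamma$ and that $\varphi^{(k)}=\operatorname{sign}\Pi$ a.e. on $\{\Pi\ne0\}$. Along the family $\theta=s^k\varphi(\cdot/s)$ the left side is largest at $s=1$. Differentiating gives $k-k\gamma-\gamma/2=0$.

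(b) On $[0,\infty)$ we have $\Pi^{(k)}=\pm K$, so $\Pi$ is $C^{2k-1}$ there. Suppose its zeros accumulate at $t_0\in[0,A)$. By Rolle's theorem $\varphi,\dots,\varphi^{(k-1)}$ vanish at $t_0$. Then $t_0>0$, and replacing $\varphi$ by 0 beyond $t_0$ lowers its norm, which is impossible. So the zeros in $(0,A)$ can accumulate only at $A$. Between them, $\Pi$ is a polynomial of degree exactly $2k$.

Suppose there are finitely many. On the last interval $\Pi$ is a multiple of $(A-t)^{2k}$, which does not vanish at the left end. So this interval is $(0,A)$, and $\varphi=\pm(A-t)^k/k!$ on it. This contradicts $\varphi'(0)=0$.

If the first $2k$ zeros were all multiple, Rolle's theorem would give $\Pi^{(2k-1)}$ at least $2k+1$ distinct zeros on the interval they span. But $\Pi^{(2k-1)}$ is linear and nonconstant on each of the $2k-1$ gaps. ∎

Fix $f\in\mathcal F$. Let $g=f^{(k)}/M$ on a small bounded neighbourhood of $I$, and $g=0$ elsewhere. For $\sigma=\pm1$ define the *deficit*

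$$D^\sigma(x,h)=\int\big[|\Pi(t)|-\sigma\Pi(t)g(x+ht)\big]dt\ge0.$$

For $x\in I$ and small $h$, Lemma 4 gives

$$\sigma\Big[f(x)-\int K(t)f(x+ht)dt\Big]=Mh^k\,[1-\gamma-D^\sigma(x,h)].\tag2$$

We fix $\sigma$ and drop it from the notation.

Cut the half-plane $h>0$ into boxes

$$Q=[j\epsilon e^{m\epsilon},(j+1)\epsilon e^{m\epsilon}]\times[e^{m\epsilon},e^{(m+1)\epsilon}],\qquad j,m\in\mathbb Z.$$

Since $\Pi$ has bounded variation, within a box

$$|D(x,h)-D(x',h')|\le C(|x-x'|+|h-h'|)/h.\tag3$$

Let $(x_Q,h_Q)$ minimize $D$ on $Q$. Since $\Pi$ changes sign, $\Delta=(\int|\Pi|-|\int\Pi|)/3$ is positive. Call $Q$ *critical* if $D(x_Q,h_Q)\le\Delta$.

**Lemma 5.** *For a sufficiently small fixed $\epsilon\le1/20$ the following hold.*

(a) $\sum_{Q\ \mathrm{critical}}h_Q<\infty$.

(b) *On every box,*

$$D(x,h)\ge c\,\frac{(x-x_Q)^2+(h-h_Q)^2}{h^2}\quad(k\ge2),\qquad D(x,h)\ge c\,\frac{|x-x_Q|}h\quad(k=1).$$

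*Proof.* (a) We use the standard square function argument of harmonic analysis. Let $\Pi_0=\Pi-(2A)^{-1}(\int\Pi)1_{[-A,A]}$. This function is bounded, has compact support and has integral zero. Plancherel's theorem gives

$$\int_0^\infty\!\!\int\Big|\int\Pi_0(t)g(x+ht)dt\Big|^2dx\,\frac{dh}h=C\|g\|^2<\infty.$$

By (3), if $\epsilon$ is small then $D\le2\Delta$ throughout a critical box. There the inner integral has modulus at least $\Delta$. The box has $dx\,dh/h$ measure $\asymp h_Q$, and (a) follows.

(b) For $z=(x,h)$ put $\Pi_z(y)=h^{-1}\Pi((y-x)/h)$. Since $|g|\le1$,

$$D(z)+D(z')\ge\int(|\Pi_z|+|\Pi_{z'}|-|\Pi_z+\Pi_{z'}|)=2\int_{\Pi_z\Pi_{z'}<0}\min(|\Pi_z|,|\Pi_{z'}|).$$

Let $k\ge2$. For one choice of sign, the simple zeros $x\pm hy_0$ and $x'\pm h'y_0$ are at distance $s=|x-x'|+y_0|h-h'|$. Between them the two kernels have opposite signs, and the last integral is at least $cs^2/h^2$.

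For $k=1$ we have $\Pi(t)=-\operatorname{sign}(t)(1-|t|)_+^2/2$. Between $x$ and $x'$ the kernels then have opposite signs and modulus at least $c/h$.

In both cases take $z'=(x_Q,h_Q)$ and use $D(z')\le D(z)$. ∎

We now define the estimator. Let $n=n_i$. Let $f_n^*$ be Zheng's difference quotient with step $n^{-1/3}$, and $H_n$ the empirical distribution function of the $Z$'s. Let $\hat h(x)$ be $h_n(x)$ with $v$ replaced by $\hat v=f_n^*\hat S/(1-H_n)$. Put

$$\hat f_n(x)=\frac1{\hat h(x)}\int K\Big(\frac{y-x}{\hat h(x)}\Big)d\hat F(y),\tag4$$

or 0 if this is undefined. Keep this estimate throughout the $i$-th block.

For the analysis, cut $I$ into intervals of length $\asymp\eta$. Let $\bar x$ be the left end of the interval containing $x$, and put $h=h_n(\bar x)$.

**Lemma 6.** *For $n=n_i$ there is a Wiener process $W$ such that, outside an event of probability $O(1/n)$ and uniformly on $I$, we have $\hat h/h=1+O(n^{-c})$ and*

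$$\hat f_n(x)=\int K(t)f(x+ht)dt+\frac{\sqrt{v(\bar x)}}{h\sqrt n}\int K\Big(\frac{y-x}h\Big)dW(y)+O(\eta^kn^{-c}).\tag5$$

*The Gaussian term has standard deviation $Mh^k\gamma/u$. For $k=1$, formula (5) also holds, with the same $W$, for the kernels $(2d)^{-1}1_{(1<|t|\le1+d)}$, uniformly in $1/\log n\le d\le1$.*

*Proof.* Outside an event of probability $O(1/n)$, the bound of Lemma 1 holds for some $T>T^*$, and $U_n$ and $\sqrt n(H_n-H)$ are $O(\sqrt{\log n})$. Then $\hat v=v+O(n^{-1/7})$. Since $v$ is positive and Lipschitz near $I$, the first claim follows.

Near $I$ we can write $d(SU_n)=\sqrt v\,dW-fU_n\,dy$. Discarding another event of probability $O(1/n)$, we may assume that all increments of $W$ there over lengths at most $s$ are $O(\sqrt{s\log n})$, for every $s\ge1/n$.

Put $R=\hat F-F$, and note that $\eta^{k+1}=(\eta\log n/n)^{1/2}\ge n^{-2/3}$. Integration by parts shows that replacing $\sqrt v$ by $\sqrt{v(\bar x)}$, and dropping the term $fU_n\,dy$, changes an increment of $R$ over a length $O(\eta)$ by $O(\eta\sqrt{\log n/n})$. Hence, uniformly for bounded $t$,

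$$R(x+\hat ht)-R(x)=\sqrt{v(\bar x)/n}\,[W(x+ht)-W(x)]+O(\eta^{k+1}n^{-c}).$$

Both sides are $O(\eta^{k+1})$. Integrating against $-dK(t)/\hat h$ gives the random term of (5). By (2) and (3), changing $\hat h$ to $h$ in the other term costs $O(\eta^kn^{-c})$.

The additional kernels have variation $O(\log n)$ and $f$ is Lipschitz, so the same proof applies to them. The standard deviation follows from the definition of $h$ and from $\|\varphi\|\,\|K\|=\gamma$. ∎

We record a computation. Let $\ell=\log n+O(\log\log n)$, and put

$$\beta=(\ell/\log n)^{k/q}-C/\log n,\qquad \bar u=u\,[1+(\beta-1)/\gamma].$$

Since $\gamma=2k/q$, we have $\bar u^2=2\ell/q+O(1)$. Therefore

$$\bar\Phi(\bar u)\asymp\eta\,a(n,\ell)/u.\tag6$$

**Theorem 1.** *Let $k\ge2$ and let $\ell_n$ satisfy (1). For every $f\in\mathcal F$, the estimator (4) satisfies $L_n\le\ell_n$ for all large $n$, almost surely.*

*Proof.* Replacing $a_i$ by $\max(a_i,1)$ preserves (1), so we may assume $1\le a_i\le Ci^{1/4}$. For $n=n_i$ define $\ell$ by $a(n,\ell)=a_i$. Then $\ell=\log n+O(\log\log n)$, and $\ell_m\ge\ell$ for all $m$ in the block.

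Also $n_{i+1}/n_i=1+O(1/\log n)$. By Lemma 6 it is therefore enough to show that the probabilities that the Gaussian version of $\hat f_n$ errs somewhere by more than $\beta Mh^k$ are summable in $i$. By (2), an error of sign $\sigma$ at $x$ means

$$\zeta(x/h)>\bar u+uD(x,h)/\gamma.\tag7$$

On each interval where $h$ is constant, $\zeta$ is a process as in Lemma 3, and its law depends only on $K$.

The boxes and the partition of $I$ cut the graph of $x\mapsto h$ into $O(1/\eta)$ horizontal segments, with $O(1)$ segments in each box. On a segment in a noncritical box, Lemma 3 bounds the probability of (7) by $Ce^{-(1+c)u^2/2}$. Together these contribute $O(n_i^{-c})$, which is summable.

On a segment at height $h$ in a critical box $Q$, the right side of (7) is at least

$$\bar u+cu\log^2(h/h_Q)+cu(x-x_Q)^2/h^2.$$

Apply Lemma 3 on each side of $x_Q$. Since $\int e^{-cu^2t^2}dt\asymp1/u$, the probability is at most

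$$C\bar\Phi(\bar u)e^{-cu^2\log^2(h/h_Q)}\le C\,h_Q\,a_i\,i^{-1/4}\,e^{-c\sqrt i\,\log^2(h/h_Q)}.\tag8$$

Now fix $Q$ and sum over $i$. The heights of the segments in $Q$ satisfy

$$q\log h=\tfrac12\log i-\sqrt i+\mathrm{const}_Q+O(\eta).$$

Let $j$ be the index of a segment minimizing $|\log(h/h_Q)|$. All indices that occur have $\sqrt i=\sqrt j+O(1)$ and $|\log(h/h_Q)|\ge c|i-j|/\sqrt j$. So the sum of (8) is at most

$$Ch_Q\,j^{-1/4}\sum_ia_ie^{-c(i-j)^2/\sqrt j}\le Ch_Q.$$

For the last step, cut the sum into runs of length $j^{1/4}$ and use (1). Lemma 5(a) and the Borel–Cantelli lemma finish the proof. ∎

## §3. Strong Uniform Bound for $\tilde f_n(x)$

In this section $k=1$. The deficit now need not grow with $|h-h_Q|$. A corner of $f$ with long straight sides has deficit zero at every small bandwidth, so it can cause errors in many blocks. We add a small nonlinear correction which looks for the sides of such a corner just outside the window.

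Let $n=n_i$. Let $d$ run over the powers of 2 in $[u^{-2/3},1/16]$, and put $w_d=ud^{3/2}\ge1$. Let $e_d(x)$ be (4) with the kernel $(2d)^{-1}1_{(1<|t|\le1+d)}$. Define

$$z_d^\pm=u\sqrt d\,\Big(\frac{e_d-\hat f_n}{M\hat h}\pm\frac d2\Big),\qquad\Gamma^\pm=\max_d\big(\tfrac12\log w_d-|z_d^\pm|\big)_+,$$

$$\tilde f_n=\hat f_n+\frac{M\hat h}{\log n}(\Gamma^+-\Gamma^-).\tag9$$

An empty maximum is 0. Use (9) at the points of $I$ that are multiples of the largest power of 2 not exceeding $\eta/\log n$. At other points use the value at the nearest of these. Again keep the estimate throughout the block.

Fix $x$ and $\sigma=1$, and put

$$\psi(s)=s+\frac{f(x+s)+f(x-s)-2f(x)}{2M},\qquad\bar\psi_d(h)=\frac1d\int_1^{1+d}\psi(ht)dt,\qquad m_d=\frac{u\sqrt d\,\bar\psi_d(h)}h.$$

For small $s$, the function $\psi$ is nondecreasing and 2-Lipschitz, with $\psi(0)=0$. Moreover

$$D(x,h)=h^{-3}\int_0^h(h-s)^2d\psi(s).\tag{10}$$

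Define

$$p(h)=\min\big(1,\min_dw_d^{-1/2}e^{m_d}\big),\qquad p_d(h)=w_d^{1/2}e^{-|m_d-w_d|}1_{(m_d\ge w_d/2)}.$$

**Lemma 7.** *Let $h_0$ be small and let $\mathcal H\subset[h_0,17h_0/16]$ have spacings at least $ch_0/u^2$. Then*

$$\sum_{h\in\mathcal H}e^{-u^2D(x,h)/2}\Big[p(h)+\sum_dp_d(h)\Big]\le Cu^{3/2}.$$

*Proof.* Rescale so that $h_0=1$. By (10),

$$\psi(s)(h-s)^2\le2D(x,h)\qquad(s\le h).\tag{11}$$

For $y=1,2,\dots$ let $\mathcal H_y=\{h\in\mathcal H:u^2D(x,h)\le y\}$.

*The terms $p$.* Let $h_y=\max\mathcal H_y$. If $3d\le h_y-h<6d$, then (11) at $h_y$ gives $\psi(h+hd)\le2y/(ud)^2$. Hence $m_d\le2y/w_d$, and $p(h)\le w_d^{-1/2}e^{y/4}$ provided that $w_d\ge8$.

There are at most $Cu^2d$ such points $h$. The points not covered in this way lie within $Cu^{-2/3}$ of $h_y$. Therefore

$$\sum_{h\in\mathcal H_y}p(h)\le Cu^{4/3}+Ce^{y/4}\sum_du^{3/2}d^{1/4}\le Ce^{y/4}u^{3/2}.$$

Multiply by $e^{-(y-1)/2}$ and sum over $y$.

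*The terms $p_d$.* Let $h_1<h_2$ be points of $\mathcal H_y$ at which $m_d\ge w_d/2$ and $|m_d-w_d|\le y$. We claim that

$$h_2-h_1\le Cy/(u\sqrt d).\tag{12}$$

We have $\psi(h_1+h_1d)\ge d/2$. So (11) at $h_2$ gives $h_2-h_1\le2(w_d+\sqrt y)/(u\sqrt d)$. This proves (12) when $y\ge2^{-12}w_d^2$.

Otherwise $D(x,h_2)\le2^{-12}d^3$. Then (11) with $s=h_2-d/16$, together with the Lipschitz bound, gives $\psi(h_2)\le d/4$. On $[h_1,h_2]$ it follows that

$$\frac{\partial}{\partial h}\big(\bar\psi_d(h)-hd\big)\ge\frac{\psi(h+hd)-\psi(h)}{hd}-d\ge\frac1{4h}-\frac1{16}\ge\frac18.$$

At both ends $|\bar\psi_d(h)-hd|\le2y/(u\sqrt d)$, so (12) holds in this case too.

Thus there are at most $Cyu/\sqrt d$ such points. Grouping the points by the size of $\max(u^2D,|m_d-w_d|)$, we obtain

$$\sum_he^{-u^2D/2}p_d(h)\le Cw_d^{1/2}u/\sqrt d=Cu^{3/2}d^{1/4}.$$

Summing over $d$ proves the lemma. ∎

**Theorem 2.** *Let $k=1$. For every $f\in\mathcal F$, the estimator (9) satisfies $L_n-\ell_n^*\to-\infty$ almost surely.*

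*Proof.* Fix $t$ and take $\ell=\ell_n^*-t$ at $n=n_i$. By (6), $\bar\Phi(\bar u)\asymp\eta u^{-3/2}$.

Passing to the nearest grid point changes $f$ by $O(\eta/\log n)$. The remainders in Lemma 6 change (9) by $O(\eta n^{-c})$. So it suffices to sum, over all blocks and grid points, the probability that the Gaussian version of (9) errs by more than $\beta Mh$. By symmetry we consider only $f-\tilde f_n>\beta Mh$.

Write $f-\hat f_n=Mh[1/3-D+2\zeta/(3u)]$. Here $\zeta$ is standard normal. It is independent of the $e_d$, because their kernels vanish on $[-1,1]$. With $\Gamma=\Gamma^+-\Gamma^-$, the error event is

$$\zeta>\zeta_0+\Gamma/u,\qquad\zeta_0=\bar u+3uD/2.$$

As a function of $\zeta$, $\Gamma$ is 1-Lipschitz and bounded by $\log u$. Let $\Gamma_0$ be its value at $\zeta_0$, which depends only on the $e_d$. For large $n$ the event implies $\zeta>\zeta_0+(\Gamma_0-1)/u$. Since $\bar u/u=1+O(\log u/u^2)$, its probability is at most

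$$C\,\bar\Phi(\bar u)\,e^{-u^2D}\,Ee^{-\Gamma_0}.\tag{13}$$

At $\zeta=\zeta_0$ we have $\hat f_n=f-\beta Mh$. Then $z_d^+$ and $z_d^-$ are normal with variance $1/3$ and means $m_d+o(1)$ and $m_d-w_d+o(1)$. For every $d'$,

$$e^{-\Gamma^+}\le\min\big(1,w_{d'}^{-1/2}e^{|z_{d'}^+|}\big),\qquad e^{\Gamma^-}\le1+\sum_dw_d^{1/2}e^{-|z_d^-|}.$$

Consequently

$$Ee^{-\Gamma_0}\le Cp(h)\Big[1+\sum_dw_d^{1/2}e^{-|m_d-w_d|}\Big]\le C\Big[p(h)+\sum_dp_d(h)\Big].$$

The last step uses $p\le1$ and $\sum_dw_d^{1/2}e^{-w_d/2}\le C$.

By (13), the points in noncritical boxes contribute $O(n_i^{-c})$ in the $i$-th block.

Fix a critical box $Q$. Over the blocks that meet it, $u^2$ varies by $O(1)$. We may therefore use a single value of $u$ at the cost of a constant factor. The grid points of these blocks lie in a common grid of mesh $\asymp h_Q/u^2$. At a fixed $x$, the bandwidths of different blocks are at least $ch_Q/u^2$ apart.

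Split $e^{-u^2D}$ into two equal factors. Use Lemma 5(b) for one and Lemma 7 for the other. The total contribution of $Q$ is at most

$$Ch_Qu^{-3/2}\cdot u^{3/2}\sum_xe^{-cu^2|x-x_Q|/h_Q}\le Ch_Q.$$

By Lemma 5(a) and the Borel–Cantelli lemma, $L_n\le\ell_n^*-t$ eventually a.s. Since $t$ is arbitrary, the theorem follows. ∎

## §4. Strong Uniform Bounds for Arbitrary Estimators

Lower bounds at a fixed function are usually obtained by combining perturbations at many scales; see Birgé [15] and Antos, Györfi and Kohler [16]. They do not follow from minimax bounds. Brown, Low and Zhao [17] showed that, under squared error losses, minimax bounds can be beaten at every fixed function.

We also combine scales. To obtain the exact boundary, we choose perturbations that can be mistaken for a different alternative at each of many sample sizes. The estimators in this section are arbitrary and may depend on $G$.

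**A random density.** Fix a $C^\infty$ density $f_0$ which is a positive constant near $I$ and satisfies $|f_0^{(k)}|\le M/2$. Let $S_0$ and $v_0$ correspond to it. Take adjacent intervals $I_1,I_2,\dots$ in $I$, running from right to left and accumulating at $T_0$. Take integers $N_1<N_2<\cdots$, with $N_1$ large. We require

$$|I_{j+1}|\ge|I_j|/2,\qquad|I_j|\ge(\log N_j)^{-2}.$$

When $j$ is fixed we write $N=N_j$, $u=u_N$ and $\eta=\eta_N$.

Cut $I_j$ into cells of length $\asymp\eta$, with a large implied constant. Each cell receives an independent parameter $\omega$, which defines a function $\theta\in\Theta$. We use one of two types.

*Type I* (any $k$). Here $\theta=\sigma\varphi_\alpha$, where $\varphi_\alpha(t)=\alpha\varphi(t\alpha^{-1/k})$. The sign $\sigma$ is fair, and $\alpha$ is uniform on $[1-R_0/u,1+R_0/u]$ for a large constant $R_0$.

*Type II* ($k=1$). Take $\tau$ uniform on $[3-2/u,3+2/u]$ and, independently, $\alpha$ uniform on $[1/2,3/2]$. With probability $1/2$ each, $\theta$ is the *tent* $(\tau-|t|)_+$ or the *notched tent* $(\tau-|t|)_+-2(\alpha-|t|)_+$. In both cases $\alpha$ is part of $\omega$.

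Convolve $\theta$ with a smooth probability density supported in $|t|\le1/\log N$, multiply by $1-1/\log N$, and call the result $\tilde\theta$. On a cell with centre $x$, let $h=h_N(x)$ be computed from $v_0$, and put $b(x+ht)=Mh^k\tilde\theta(t)$. Put $b=0$ outside the cells. Define

$$f=(f_0+b)\kappa,\qquad\kappa(x)=\exp\Big(-\int_{-\infty}^xb/S_0\Big).\tag{14}$$

This is the density with hazard rate $\lambda=(f_0+b)/S_0$. In particular, the likelihood factorizes over the cells.

Only finer cells lie to the left of $I_j$. Hence on $I_j$ we have $\kappa=1+O(\eta^k)$ and $f^{(k)}=\kappa b^{(k)}+O(\eta)$, so that $|f^{(k)}|\le M$. Also, $f-f_0$ and its first $k-1$ derivatives are $O(\eta)=o(x-T_0)$ there. Outside the intervals, $\kappa$ is locally constant and at most 2. Thus $f$ belongs to $\mathcal F$. It is even $k$ times differentiable on the whole line, with $|f^{(k)}|\le M$.

From now on $P$ is the joint law of the parameters and the data.

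**Partners.** Fix a large constant $C_0$. Call $(n,\ell)$ *admissible* for $j$ if $|\ell-\log N|\le C_0\log\log N$ and

$$N\le n\le N(1+C_0/u)\quad\text{(type I)},\qquad N\le n\le2N\quad\text{(type II)}.$$

In this section put

$$\beta=\Big(\frac{\ell N}{n\log N}\Big)^{k/q}\Big(1+\frac{C'}{\log N}\Big),$$

where $C'$ is a large constant. We pair some parameters $\omega$ with *partners* $\omega'$.

For type I, choose $R_0$ so that $|\beta-1|\le R_0/(2u)$. If $|\alpha-\beta|\le R_0/(2u)$, pair $(\sigma,\alpha)$ with $(-\sigma,2\beta-\alpha)$.

For type II, pair the tent $(\tau,\alpha)$, when $|\tau-3|\le1/u$, with the notched tent $(\tau+2s,\beta+s)$, where $s=(\alpha-1)/u$.

Let $e^{J}$ be the Jacobian of the involution $\omega\mapsto\omega'$. For type I, $J=0$. For type II, $J=-\log u$ at tents and $J=\log u$ at notched tents. Put $\nu=1$ for type I and $\nu=3/2$ for type II. Then

$$E[e^{J/2};\ \omega\text{ has a partner}]\asymp u^{1-\nu}.\tag{15}$$

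Partners satisfy

$$|\theta(0)-\theta'(0)|=2\beta,\qquad\|\theta-\theta'\|^2=4\beta^{q/k}\|\varphi\|^2+O(u^{-2}),\tag{16}$$

where primes refer to the partner. For type I, use the parallelogram law, $\|\varphi_\alpha\|^2=\alpha^{q/k}\|\varphi\|^2$ and $\|\varphi_\alpha-\varphi_{\alpha'}\|=O(1/u)$. For type II, the difference is $\pm2(\beta-|t|)$ on $|t|\le\beta+s$, and is $O(1/u)$ on the rest of its bounded support. Passing to $\tilde\theta$ changes both quantities in (16) by $O(1/\log N)$.

It follows that replacing one parameter by its partner changes $f$, at the centre $x$ of the cell, by $2\beta Mh^k(1+O(1/\log N))$. If $C'$ is large, this exceeds the sum of the two values of $r_n(x,\ell)$ by at least $c\eta^k/\log N$. Say that the estimator *fails in the cell* if $|f_n(x)-f(x)|>r_n(x,\ell)$. For given data, **it fails for at least one of any two partners**.

Let $\Lambda$ be the log likelihood ratio of $\omega'$ to $\omega$ for the first $n$ observations. Call the cell *ambiguous* on the event

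$$B=\{\omega\text{ has a partner and }|\Lambda+J|\le1\}.$$

Let $\mathcal G$ be generated by the parameters of the other cells and by all observations stopped at the left end of the cell.

**Lemma 8.** *The following hold uniformly for admissible pairs and large $j$, also when the parameters of the other cells are fixed.*

(a) *Outside an event of probability at most $e^{-\sqrt N}$, we have $P(B\mid\mathcal G)\asymp\eta\,a(n,\ell)\,u^{-\nu}$.*

(b) *If $B_1,B_2$ belong to the same cell and to sample sizes $m_1<m_2$, then*

$$P_f(B_1\cap B_2)\le C\sqrt{P_f(B_1)P_f(B_2)}\ e^{-c\log N\,\log(m_2/m_1)}.$$

*Proof.* Fix all parameters, and suppose that $\omega$ has a partner. Put $\chi=\lambda'/\lambda-1$, which is $O(\eta^k)$ and vanishes outside the cell. Then $\Lambda$ is a sum of $n$ independent copies of

$$\xi=\delta\log(1+\chi(Z))-\int_{-\infty}^Z\chi\lambda.$$

We have $|\xi|\le C\eta^k$. The variable $\delta\log(1+\chi(Z))-\int_{-\infty}^Z\lambda\log(1+\chi)$ is a counting process martingale integral. It has mean zero and variance $\int\log^2(1+\chi)f(1-G)$. The rest of $\xi$ is $O(\eta^q)$ and has mean $\int[\log(1+\chi)-\chi]f(1-G)$.

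On the cell,

$$\chi^2f(1-G)=(1+O(\eta))(b-b')^2/v_0(x).$$

So (16) gives

$$V:=\operatorname{Var}_f\Lambda=8\ell/q+O(1),\qquad E_f\Lambda=-V/2+o(1).$$

Put $y=(V/2-J)/\sqrt V$. The event $B$ says that the standardized $\Lambda$ lies between $y-(1+o(1))/\sqrt V$ and $y+(1+o(1))/\sqrt V$. The normal tails at these two points are $(e^{\pm1/2}+o(1))\bar\Phi(y)$. By Lemma 2,

$$P_f(B)\asymp\bar\Phi(y)\asymp u^{-1}e^{-\ell/q}e^{J/2}.\tag{17}$$

(a) The variable $\xi$ vanishes for observations that end before the cell. Given $\mathcal G$ and $\omega$, the others are independent and identically distributed. By Hoeffding's inequality, their number is within a factor $1\pm1/\log N$ of its mean, outside an event of probability $e^{-\sqrt N}$. Such a factor changes $V$ by $O(1)$, so (17) holds conditionally as well. Since $\omega$ is independent of $\mathcal G$, we may average it out by (15).

(b) The correlation $\rho$ of the two log likelihood ratios is at most $\sqrt{m_1/m_2}$, by the Cauchy–Schwarz inequality. It is positive, because the two differences $\theta-\theta'$ are within $o(1)$ in $L^2$ of $\pm2\varphi_{\beta_1}$ and $\pm2\varphi_{\beta_2}$, with the same sign. Apply Lemma 2 to the sum of the two standardized ratios:

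$$P_f(B_1\cap B_2)\le C\,\bar\Phi\big((y_1+y_2)/\sqrt{2+2\rho}\big).$$

Admissibility gives $y_1-y_2=o(1)$. Hence

$$\frac{(y_1+y_2)^2}{2+2\rho}\ge\frac{y_1^2+y_2^2}2+c(1-\rho)\log N-o(1),$$

and (17) completes the proof. ∎

**Lemma 9.** *For each $j$ choose finitely many admissible pairs $(n,\ell)$, whose values of $\log n$ are at least $1/(3\log N)$ apart, such that*

$$|I_j|\,u^{-\nu}\sum a(n,\ell)\ge1.\tag{18}$$

*Given any estimators, let $A_j$ be the event of a failure in some cell of $I_j$ for one of these pairs. Then $\liminf P(A_j)>0$, and almost surely infinitely many $A_j$ occur.*

*Proof.* Condition on the parameters outside $I_j$. Let $\mathcal N$ count the ambiguous cells of $I_j$, summed over the chosen pairs. Let $\mathcal N'\le\mathcal N$ count those in which the estimator also fails. By Lemma 8(a) and (18), $\mu=E\mathcal N\ge c$.

The map $(\omega,\text{data})\mapsto(\omega',\text{data})$ is an involution of $B$. It changes the joint law by the factor $e^{\Lambda+J}\in[1/e,e]$, and it takes successes to failures. Hence $E\mathcal N'\ge\mu/(1+e)$.

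We next bound $E\mathcal N^2$. The ambiguity of a cell is measurable with respect to the field $\mathcal G$ of any cell on its right. By Lemma 8(a), terms from different cells therefore contribute at most $C\mu^2+o(1)$. By Lemma 8(b) and the spacing of the sample sizes, terms from the same cell contribute at most $C\mu$. Thus

$$P(A_j\mid\text{parameters outside }I_j)\ge\frac{(E\mathcal N')^2}{E\mathcal N^2}\ge c_0>0,\tag{19}$$

where $c_0$ does not depend on the estimators.

Let $\mathcal E$ be an event determined by the first $m$ observations and the parameters in $I_1,\dots,I_m$. For $j>m$, draw these $m$ observations instead from the density in which $b$ is deleted on $I_j$. This changes the joint law by $o(1)$ in total variation as $j\to\infty$. Under the new law, condition on these observations and apply (19) to the estimators as functions of the remaining ones. We obtain

$$\liminf_jP(A_j\cap\mathcal E)\ge c_0P(\mathcal E).$$

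Such events form a generating algebra, so the inequality holds for every event $\mathcal E$. Taking $\mathcal E=\bigcap_{j\ge j_0}A_j^c$ gives $P(\mathcal E)=0$. ∎

We can now prove the main results. Recall that $G$ is continuous, Lipschitz near $I$, and satisfies $G(T^*)<1$.

**Theorem 3.** *Let $k\ge1$.*

(a) *The estimator (4) for $k\ge2$, or (9) for $k=1$, satisfies*

$$L_n-\ell_n^*\to-\infty\quad\text{a.s., for every }f\in\mathcal F.$$

(b) *For any estimators and any sequence $t_n\to\infty$, there is an $f\in\mathcal F$ such that*

$$P_f(L_n>\ell_n^*-t_n\text{ infinitely often})=1.$$

*Proof.* Part (a) follows from Theorem 2 and from Theorem 1. In the latter, take $\ell_n=\ell_n^*-t$, for which $a_i=e^{t/q}$.

For (b) we may assume $t_n\le\log\log n$. Take $|I_j|=2^{-j}|I|$. Use type I for $k\ge2$ and type II for $k=1$. Choose all admissible pairs of the form $(n_i,\ell_{n_i}^*-t_{n_i})$.

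For $k\ge2$ there are $\asymp u$ pairs, and $a(n,\ell)=e^{t_n/q}$. For $k=1$ there are $\asymp u^2$ pairs, and $a(n,\ell)\asymp u^{-1/2}e^{t_n/3}$. In both cases the left side of (18) is at least

$$c\,2^{-j}\inf_{n\ge N_j}e^{t_n/q}.$$

So (18) holds if $N_j$ grows fast enough. Lemma 9 and Fubini's theorem give the required density. ∎

**Theorem 4.** *Let $k\ge2$ and let $\ell_n$ be any positive sequence. If (1) holds, the estimator (4) satisfies $P_f(L_n\le\ell_n\text{ eventually})=1$ for every $f\in\mathcal F$. If (1) fails, then for any estimators this probability is 0 for some $f\in\mathcal F$.*

*Proof.* The first statement is Theorem 1.

If (1) fails, take a sequence of windows $m\le i\le m+m^{1/4}$ along which $m^{-1/4}\sum a_i\to\infty$. Put $N=n_m$, so that $u\asymp m^{1/4}$. In each block of the window choose an $n$ attaining $a_i$, and consider the pair $(n,\ell_n)$.

Keep only the even or only the odd blocks, whichever give the larger sum. Discard the pairs with $a(n,\ell)<1$. Where $a(n,\ell)>\log n$, increase $\ell$ until equality holds. A failure for the increased $\ell$ is also a failure for $\ell_n$.

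The remaining pairs are admissible for type I, they are spaced as in Lemma 9, and $u^{-1}\sum a(n,\ell)\to\infty$. Along a sparse subsequence of windows, (18) therefore holds with $|I_j|=2^{-j}|I|$. Apply Lemma 9 and Fubini's theorem. ∎

The next theorem shows how much is gained by asking only for convergence in probability.

**Theorem 5.** *Let $k\ge1$ and let $\ell_n$ be any positive sequence. Estimators with $P_f(L_n\le\ell_n)\to1$ for every $f\in\mathcal F$ exist if and only if*

$$\liminf_{n\to\infty}\big[\ell_n-\log n+(k+\tfrac32)\log\log n\big]>-\infty.$$

*Proof.* The condition says that $a(n,\ell_n)=O(u_n)$.

Suppose it holds. We may lower $\ell_n$ so that $a(n,\ell_n)=Cu_n$. Use (4) for $k\ge2$, and (9) with $\Gamma^\pm$ replaced by 0 for $k=1$. By (8), or by (13) and Lemma 5(b), the probability of an error is at most $O(n^{-c})+C\sum h_Q$. The sum is over critical boxes with $h_Q\asymp\eta_n$, and it tends to 0 by Lemma 5(a).

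Suppose it fails. Choose $N_j$ along which $a(N_j,\ell_{N_j})/u\to\infty$ fast enough, increasing $\ell_{N_j}$ if necessary so that $a\le\log N_j$. Apply Lemma 9 with type I and one pair for each $j$. Since $\liminf P(A_j)>0$, dominated convergence shows that $P_f(A_j)$ cannot tend to 0 for every $f$. ∎

Finally, one density can make the error large at all large sample sizes.

**Theorem 6.** *Let $k\ge1$ and $s>6k+4$. For any estimators there is an $f\in\mathcal F$ such that, almost surely,*

$$L_n>\log n-s\log\log n\quad\text{for all large }n.$$

*Proof.* Use type I with $N_j=\lceil\exp(j^{2/3})\rceil$ and $|I_j|=1/(j\log^2j)$, starting from a large index $j$. Let $N_j\le n<N_{j+1}$ and $\ell=\log n-s\log\log n$. This pair is admissible, and

$$|I_j|\,a(n,\ell)/u\asymp(\log n)^{(s-1)/q-2}(\log\log n)^{-2}.$$

Since $(s-1)/q>3$, this is of larger order than $\log n$. Apply Lemma 8(a) to the cells from left to right and compare with a binomial variable. With probability $1-O(n^{-2})$, at least $m=\lceil10\log n\rceil$ cells of $I_j$ are ambiguous.

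On this event, condition on the first $n$ observations, on the unordered pairs $\{\omega,\omega'\}$ in the first $m$ ambiguous cells, and on all other parameters. Since the likelihood factorizes, the $m$ remaining binary choices are independent. Each outcome of each choice has probability at most $e/(1+e)$.

Two different configurations are partners in some cell. Their differences in the other cells change $f$ at its centre by only $O(m\eta^{k+1})=o(\eta^k/\log N)$. So at most one configuration satisfies $L_n\le\ell$. Therefore

$$P(L_n\le\ell)\le(e/(1+e))^m+O(n^{-2})=O(n^{-2}).$$

The Borel–Cantelli lemma and Fubini's theorem finish the proof. ∎

**Remark.** The densities (14) are bounded and have an everywhere defined $k$-th derivative bounded by $M$. The lower bounds therefore hold within the classes of [1] and [7]. In particular, the $O$ in Zheng's theorem cannot be replaced by $o$ for any estimator, even along a subsequence. We do not claim that $6k+4$ is the best constant in Theorem 6, and we leave open the analogue of (1) for irregular sequences when $k=1$.
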